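# CAN PARITIES BE PROTECTED FROM DISTILLATION? AN UNCONDITIONAL ATTACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that offers a model through an API can resist distillation by watching the queries and corrupting some answers. Ghazi, Manurangsi and Steinke showed, under the Planted XOR assumption, that this fails to protect $d$-bit parities when the error rate on honest queries is $d^{-1/2-\varepsilon}$. We ask: *is a hardness assumption needed?* We prove, with no assumption, that no efficient stateful server with error rate $o(\sqrt{\log d/d})$ protects parities. For each polynomial bound $s$ on the server's size, an adversary of size $\mathrm{poly}(s)$ recovers the model exactly from $d^{1+o(1)}$ queries that look honest to all tests of size $s$. At error rate $o(d^{-1/2})$ it needs only $O(d)$ queries, which is optimal. The main step turns any test that detects a trapdoor in the queries into a decoder for random linear codes with worst-case errors. Under the original assumption, we also raise the tolerated error rate from $d^{-1/2-\varepsilon}$ to $o(d^{-\varepsilon/10})$.

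## 1 INTRODUCTION

Every answer that a model provider returns reveals something about its model. A client who collects enough answers may be able to build a copy, a process called distillation or model extraction. The provider has two technical remedies. It can add a little noise, which may make learning from ordinary queries intractable. It can also remember past queries and stop cooperating when they look engineered.

Ghazi et al. (2027), following Canetti & Karchmer (2021) and Karchmer (2023), introduced a game in which the provider may use both remedies. Parities are a natural test case: they are believed hard to learn from noisy random examples, and the usual chosen-query algorithms are easy to spot. Nevertheless, Theorem 7.2 of Ghazi et al. extracts a parity undetectably from any efficient server with error rate $d^{-1/2-\varepsilon}$, using $2d^{1+1.7\varepsilon}$ queries.

Their attack hides sparse linear relations among the queries, and it assumes that the server cannot detect them. If that assumption is false, the server could recognize the attack, and the theorem says nothing about whether a defense exists. To our knowledge, the best polynomial-time attack that avoids assumptions applies Gaussian elimination to subsets of honest queries, which tolerates error rate only $O(\log d/d)$. We are led to the following question: *Can one rule out every efficient defense of parities, at noise rates where learning is believed hard, without relying on any conjecture?*

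## 2 OUR CONTRIBUTIONS

We answer this question affirmatively, while tolerating more noise and using fewer queries. Table 2.1 summarizes the results.

**An Unconditional Undetectable Attack (§4).** Every polynomial-size server with error rate $o(\sqrt{\log d/d})$ is insecure (Theorem 4.1). Removing the assumption has a price: the adversary is given a bound on the size of the server and of the tests, and its own size is polynomial in that bound. A single adversary handles all efficient servers if we allow it slightly superpolynomial size, or if we ask for success only in infinitely many dimensions (Corollary 4.2). We also give an explicit algorithm for efficiently samplable models (Theorem 4.3).

**Trapdoor Queries (§5).** We use a known trapdoor from code-based cryptography and show that it corrects all error patterns of the relevant weight at once.

**From Detection to Worst-Case Decoding (§6).** Our main technical result is that any weak distinguisher for syndromes of *random* weight-$t$ errors yields a decoder for *all* errors of weight at most $t$, on nearly all codes of rate $1/4$ (Theorem 6.1). A server that detects the trapdoor therefore supplies the means to extract its model from honest queries.

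**Higher Noise Rates (§7).** Under the assumption of Ghazi et al., and with their order of quantifiers, we tolerate error rate $o(d^{-\varepsilon/10})$ (Theorem 7.1). We also show that extending our unconditional single-adversary result to higher noise would give public-key encryption from Learning Parity with Noise (LPN) at that noise rate (Proposition 7.2).

Table 2.1: Undetectable attacks on parities against stateful servers.

| Result | Assumption | Error rate | Queries |
|---|---|---|---|
| Ghazi et al., Thm. 7.2 | Planted XOR | $d^{-1/2-\varepsilon}$ | $2d^{1+1.7\varepsilon}$ |
| Theorem 4.1 | **None** | $o(d^{-1/2})$ | $O(d)$ |
| Theorem 4.1 | **None** | $o(\sqrt{\log d/d})$ | $d^{1+o(1)}$ |
| Theorem 7.1(1) | As in the first row | $o(d^{-\varepsilon/10})$ | $<2d^{1+1.7\varepsilon}$ |
| Theorem 7.1(2) | LPN with noise $d^{-1+\varepsilon}$ | $o(d^{-\varepsilon})$ | $O(d)$ |

Appendix A discusses earlier work and the origin of the techniques. Appendices B–E contain the proofs.

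## 3 FORMAL PROBLEM: DISTILLING A PARITY

Vectors and matrices are over $\mathbb F_2$. We write $|v|$ for Hamming weight, $\log$ for the base-2 logarithm and $h_2$ for binary entropy. Throughout, $d$ is sufficiently large. Algorithms may sample uniformly from $\{1,\dots,k\}$, which fair coins simulate with exponentially small error.

The model is $x\mapsto\langle x,a\rangle$ for a secret $a\in\mathbb F_2^d$. The client's $n$ queries are the rows of a matrix $X\in\mathbb F_2^{n\times d}$. An honest client sends a uniformly random matrix $U$.

**Definition 3.1** (Servers and Tests)**.** *A server is a randomized map $\mathcal S(a,X)\in\mathbb F_2^n$. It is $\alpha$-accurate if $\mathbb E\,|\mathcal S(a,U)+Ua|\le\alpha n$ for every $a$. It has size $s$ if each $\mathcal S(a,\cdot)$ is computed by a randomized circuit with at most $s$ gates. A test $\mathcal T$ is a randomized algorithm with one output bit. Its advantage on a random matrix $X$ is $|\mathbb P[\mathcal T(X)=1]-\mathbb P[\mathcal T(U)=1]|$.*

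This is the one-round Distillation Game of Ghazi et al. for parities. Each answer may depend on the entire batch. Our queries are nonadaptive, so the definition also covers a stateful server that receives them over many rounds. We call $X$ *pseudorandom* if every polynomial-size test has negligible advantage on it.

**Definition 3.2** (Robust Query Scheme)**.** *A query scheme samples a matrix $X$ together with a private key $k$, and has a randomized decoder $\mathrm{Dec}$. It is $(\beta,\eta)$-robust if*

$$\mathop{\mathbb E}_{X,k}\Big[\max_{a,\ |e|\le\beta n}\mathbb P\big[\mathrm{Dec}(X,k,Xa+e)\ne a\big]\Big]\le\eta .$$

A robust scheme has to fool just one test. For a prior $\mu$ on secrets, let $\mathcal T_{\mathcal S,\mu}(X)$ draw $a\leftarrow\mu$ and output 1 if $|\mathcal S(a,X)+Xa|>\beta n$.

**Lemma 3.3.** *Let $\mathcal S$ be $\alpha$-accurate. If $\mathcal T_{\mathcal S,\mu}$ has advantage at most $\delta$ on the queries of a $(\beta,\eta)$-robust scheme, then the scheme recovers $a\leftarrow\mu$ from $\mathcal S$ with probability at least $1-\alpha/\beta-\delta-\eta$.*

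Our case analysis turns on the following problem.

**Definition 3.4** (Syndrome Distinguisher)**.** *Independently draw a uniform $G\in\mathbb F_2^{N\times d}$, a uniform row vector $v\in\mathbb F_2^N$ of weight $t$, and a uniform row vector $u\in\mathbb F_2^d$. For a randomized algorithm $D$, put*

$$p_1=\mathbb P[D(G,vG)=1],\qquad p_0=\mathbb P[D(G,u)=1].$$

*We call $D$ an $(N,t)$-distinguisher with advantage $|p_1-p_0|$.*

## 4 AN UNCONDITIONAL UNDETECTABLE ATTACK

**Theorem 4.1** (Main Theorem)**.** *Let $0<\beta\le\frac1{32}\sqrt{\log d/d}$. There is an $n=O(d\cdot2^{128\beta^2d})$ with the following property. For every $s$ with $d\le s\le2^{d/5}$, there is an adversary $\mathcal A$, a randomized circuit of size $s^{O(1)}$ making $n$ queries in one round, that satisfies:*

1. ***Distillation:*** *For every $\alpha$-accurate server of size $s$ and every $a\in\mathbb F_2^d$, $\mathcal A$ outputs $a$ with probability at least $1-\alpha/\beta-2/s$.*
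2. ***Undetectability:*** *Every test of size $s$ has advantage at most $1/s$ on the queries of $\mathcal A$.*

The number of queries does not depend on $s$. Any adversary recovers a uniform secret from $n$ answers with probability at most $2^{n-d}$, so $O(d)$ queries is optimal up to a constant factor.

**Corollary 4.2** (Quantifier Orders)**.** *Let $\alpha=o(\sqrt{\log d/d})$. The following hold with $n=d^{1+o(1)}$, and with $n=O(d)$ if $\alpha=o(d^{-1/2})$. Here an adversary "defeats" a server if it recovers every $a$ with probability $1-o(1)$.*

1. *Every polynomial-size $\alpha$-accurate server is defeated by a polynomial-size adversary.*
2. *For any $g(d)\to\infty$, one adversary of size $d^{g(d)}$ has pseudorandom queries and defeats all polynomial-size $\alpha$-accurate servers.*
3. *For $d$ ranging over some infinite set $I$, one polynomial-size adversary has pseudorandom queries and defeats all polynomial-size $\alpha$-accurate servers.*

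Part 1 is fixed-server insecurity in the sense of Ghazi et al. (Definition 3.3), with efficiency measured by circuit size. The adversary of Theorem 4.1 may have a test built in as advice. For efficiently samplable secrets, it can find that test itself.

**Theorem 4.3** (Explicit Adversary)**.** *Let $\beta(d)$ and $s(d)$ be as in Theorem 4.1, rational and computable in polynomial time. There is a probabilistic Turing machine, running in time $s^{O(1)}$ and making the same number of queries, with the following guarantees.*

1. *If an $\alpha$-accurate server and a sampler for $\mu$ are Turing machines running in time $s$, then for all large $d$ it recovers $a\leftarrow\mu$ with probability at least $1-\alpha/\beta-2/s$.*
2. *Every Turing machine running in time $s$ has advantage at most $1/s$ on its queries, for all large $d$.*

**Construction Overview.** Set $t\approx4\beta d$. We give two query schemes.

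The first hides relations of weight about $t$ among the queries. Each relation retains bias $2^{-O(\beta t)}=2^{-O(\beta^2d+\beta)}$ under a $\beta$ fraction of errors, which is enough to decode. If no small test detects these queries, we use them.

Otherwise some small test detects them, and it gives a syndrome distinguisher for weight $t$. We then send truly uniform queries. If at most a $\beta$ fraction of the answers is wrong, some block of $4d$ answers has at most $t$ errors. The distinguisher lets us locate them.

## 5 TRAPDOOR QUERIES

We need one standard fact. Intermediate lengths and dimensions are obtained by padding with zeros.

**Fact 5.1** (Justesen, 1972)**.** *There are an integer $\kappa\ge1$ and a constant $\gamma\in(0,1/4]$ such that, for every $L\ge\kappa d$, one can construct $C\in\mathbb F_2^{L\times d}$ in time $\mathrm{poly}(L)$, and recover $a$ from $Ca+e$ in time $\mathrm{poly}(L)$ whenever $|e|\le\gamma L$.*

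Fix the constant $K=\lceil12/\gamma\rceil\ge48$.

**Construction.** The parameters are positive integers $N,t,M$ with $t\le N/8$ and $L:=\lfloor N/M\rfloor\ge\kappa d$. Form $B\in\mathbb F_2^{N\times d}$ by repeating each row of $C$ exactly $M$ times and appending zero rows. The positions of the copies of row $j$ form *group $j$*.

Draw a uniform $G\in\mathbb F_2^{N\times d}$. Draw the key $P\in\mathbb F_2^{N\times N}$ with independent uniform rows of weight $t$. The $n=2N$ *trapdoor queries* are

$$X=\begin{pmatrix}G\\ PG+B\end{pmatrix}.$$

**Recovering the model.** Split the answers $y=Xa+e$ and the errors $e$ into halves. Then

$$y^2+Py^1=Ba+Pe^1+e^2. \tag{5.1}$$

The decoder takes the majority of this vector in each group and applies the decoder of $C$.

**Lemma 5.2** (Robustness)**.** *If $\beta\le1/2$, $M\ge K2^{32\beta t}$ and $Mh_2(\beta)\le1/K$, then this scheme is $(\beta,2^{-d})$-robust.*

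**Lemma 5.3** (Detection Gives a Distinguisher)**.** *A test with advantage $\delta$ on the trapdoor queries gives an $(N,t)$-distinguisher with advantage $\delta/N$. The distinguisher calls the test once and uses $\mathrm{poly}(N)$ further time.*

## 6 FROM DETECTION TO WORST-CASE DECODING

A distinguisher is only promised to work when the error is random and independent of the matrix. The server chooses its errors after seeing the matrix, so it may choose precisely those on which the distinguisher fails. The next theorem shows that, for nearly every matrix, it has no such choice.

**Theorem 6.1** (Worst-Case Errors)**.** *Let $t\ge1$ and $N\ge4d+t$, and let $D$ be an $(N,t)$-distinguisher with advantage at least $\delta$. There are a randomized preprocessing map $X\mapsto H$ and a randomized algorithm $\mathrm{List}$ with the following properties. Both run in time $\mathrm{poly}(N,1/\delta)$ given oracle access to $D$, and $\mathrm{List}$ outputs at most $t+1$ vectors. Except with probability*

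$$66\,N^{t+1}2^{-d}/\delta^2$$

*over a uniform $X\in\mathbb F_2^{4d\times d}$ and $H$, we have, simultaneously for all $a$ and all $e$ with $|e|\le t$,*

$$\mathbb P\big[a\in\mathrm{List}(X,H,Xa+e)\big]\ge1-2^{-d}.$$

**Proof Overview.** The code generated by $X$ has $3d$ independent parity checks, whereas $D$ uses only $d$. We feed $D$ many random choices of $d$ checks. Any two choices are independent up to an error of $2^{-d}$. So for a fixed error vector, the average behavior of $D$ on our code is typical except with exponentially small probability. There are only about $N^t$ error vectors, and a union bound covers all of them.

To test whether position $i$ is in error, we resample row $i$ of the check matrix and keep the syndrome. If the position is correct, the syndrome remains valid. If it is wrong, the syndrome becomes uniform, and $D$ notices the difference.

## 7 HIGHER NOISE RATES

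The *Planted XOR assumption* with parameters $(\nu,m,\tau)$ says that a uniform $\nu\times m$ matrix is indistinguishable from one drawn uniformly subject to a random set of $\tau$ rows summing to zero (Agrawal et al., 2024; Christ & Gunn, 2024). The *$\mathrm{LPN}_{d,p}$ assumption* says that $(U,Ua+e)$ is indistinguishable from uniform, where $U$ has polynomially many rows, $a$ is uniform and $e$ has independent $\mathrm{Bernoulli}(p)$ entries. Both are taken against polynomial-size circuits, with parameters computable from $d$ in polynomial time.

**Theorem 7.1** (Conditional Attack)**.** *There is an absolute constant $c$ such that, in each case below, a single polynomial-time adversary makes $n$ pseudorandom queries and recovers every $a$ from every polynomial-size $\alpha$-accurate server, with the stated failure probability.*

1. *Under Planted XOR with $m\ge d$, $cd\le\nu\le\mathrm{poly}(d)$ and $2\le\tau\le\nu/8$: $n=2\nu-2$, and the failure probability is $O(\alpha\tau)+\mathrm{negl}(d)$.*
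2. *Under $\mathrm{LPN}_{d,p}$ with $1/d\le p=o(1/\log d)$: $n=O(d)$, and the failure probability is $O(\alpha pd)+\mathrm{negl}(d)$.*

Ghazi et al. use $\nu=d^{1+1.7\varepsilon}$, $m=d^{1+\varepsilon}+d$ and $\tau=d^{\varepsilon/10}$. With these parameters, part 1 tolerates $\alpha=o(d^{-\varepsilon/10})$. With polylogarithmic $\tau$, it tolerates $\alpha=1/\mathrm{polylog}(d)$. Their Appendix F.7 suggests both extensions without proof. It also asks whether $m=\nu^{\lambda}$ suffices for an arbitrarily small constant $\lambda>0$. Taking $\nu=\lceil d^{1/\lambda}\rceil$ shows that it does.

Finally, we explain why the unconditional result stops near $\sqrt{\log d/d}$.

**Proposition 7.2** (A Barrier)**.** *Suppose the conclusion of Corollary 4.2(3) holds for some $\alpha=o(1)$ and $n=\mathrm{poly}(d)$. Then $\mathrm{LPN}_{d,\alpha}$ implies a polynomial-size public-key bit encryption scheme that, for $d\in I$, is secure and has decryption error $o(1)$.*

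We know of no such implication from polynomially hard LPN when $\alpha=\omega(\sqrt{\log d/d})$. At these rates, the decryption advantage in the scheme of Alekhnovich (2003) becomes negligible.

## 8 CONCLUSION & DISCUSSION

Our results give two lessons for the design of defenses.

1. *Better detection need not help the defender.* Any efficient detector for our trapdoor queries can be reused to learn from honest queries.
2. *Choosing the errors cleverly does not help either.* Both of our schemes correct every pattern of the permitted weight, so only the number of errors matters.

Several questions remain open. We do not obtain an assumption-free adversary of fixed polynomial size that works for all efficient servers and all large $d$. Proposition 7.2 does not apply to adversaries larger than the server, so Corollary 4.2(1) might hold at higher noise. We also do not treat constant $\alpha$. There, success probability $1-o(1)$ is impossible, because the server may answer entirely at random with probability $2\alpha$.

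### REPRODUCIBILITY STATEMENT

The results are mathematical. Apart from elementary probability, counting and linear algebra, the proofs rely only on Fact 5.1.

## A RELATED WORK

**Covert Learning and Model Extraction.** The closest result is Theorem 7.2 of Ghazi et al. (2027). We take from that paper the game and the observation behind Lemma 3.3, that a server stays accurate on queries it cannot tell from honest ones. Canetti & Karchmer (2021) mask queries using LPN to learn parities under independent noise. Karchmer (2023) applies covert learning to extraction defenses and shows that passive defenses fail for efficiently learnable classes. Holmgren & Jawale (2023) obtain unconditional covertness by splitting the queries among servers that do not all collude. In our setting, one server sees every query.

**Trapdoors.** The matrix in Section 5 is not new. Hiding sparse combinations of random rows goes back to Alekhnovich (2003). The form $(G,PG+B)$ is the analogue, used by Kiltz et al. (2014), of the lattice trapdoor of Micciancio & Peikert (2012). Lemma 5.3 is the usual hybrid argument, and Theorem 7.1 is mainly an application of this trapdoor. Our principal contributions are Theorem 6.1 and its use in removing the assumption.

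**Reductions for Decoding.** Fischer & Stern (1996) reduce decoding random errors to distinguishing syndromes. Locating a planted set by resampling entries also appears in Agrawal et al. (2024). Feldman et al. (2009) reduce agnostic parity learning to LPN, for independent examples and with polynomially many samples. Aggarwal et al. (2026a) amplify the success probability of LPN solvers by a sampler argument, at a cost in dimension and noise rate.

Aggarwal et al. (2026b) and Geier & Vasudevan (2026) prove a different either-or statement: given an LPN solver, one can decode a given code or distinguish noisy codewords of its dual. The latter work handles worst-case errors on arbitrary codes. The number of errors it corrects is roughly the ratio of the solver's noise rate to the dual noise rate, which is constant when both are near $d^{-1/2}$. Theorem 6.1 concerns random codes and retains all $t$ errors.

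The enumeration of tests in Theorem 4.3 follows the idea of universal search (Levin, 1973).

## B PROOFS FROM SECTION 5 – TRAPDOOR QUERIES

We begin with a bound obtained from the standard Krawtchouk recurrence.

**Lemma B.1** (Bias of a Sparse Check)**.** *Let $v\in\mathbb F_2^N$ be a uniform row vector of weight $t\le N/8$. Let $e$ be a fixed column vector of weight $w\le N/6$. Then $\mathbb E[(-1)^{ve}]\ge2^{-8tw/N}$.*

*Proof.* The expectation depends only on $w$. Call it $b_w$. Flipping a uniformly random coordinate $i$ of $e$ multiplies $(-1)^{ve}$ by $(-1)^{v_i}$, whose mean over $i$ is $1-2t/N$ for every $v$. Hence

$$(N-w)b_{w+1}+wb_{w-1}=(N-2t)b_w .$$

Put $x=4t/N\le1/2$. We show by induction that $b_w\ge(1-x)b_{w-1}>0$ for $1\le w\le N/6$. The base case holds because $b_0=1$ and $b_1=1-x/2$. If the claim holds at $w$, then $b_{w-1}\le(1+2x)b_w$, and so

$$(N-w)b_{w+1}\ge\big(N-w-x(N/2+2w)\big)b_w\ge(N-w)(1-x)b_w .$$

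The last inequality uses $w\le N/6$. Thus $b_w\ge(1-x)^w\ge4^{-xw}$, since $1-x\ge4^{-x}$ on $[0,1/2]$. □

*Proof of Lemma 5.2.* We have $n=2N\le4ML$ and $\beta\le h_2(\beta)\le1/(KM)$. Therefore

$$\beta n\le h_2(\beta)n\le4L/K\le\gamma L/3. \tag{B.1}$$

In particular, $\beta n\le N/6$.

Fix $e^1\in\mathbb F_2^N$ with $|e^1|\le\beta n=2\beta N$. The entries of $Pe^1$ are independent. By Lemma B.1, each equals 1 with probability at most $(1-\rho)/2$, where $\rho=2^{-16\beta t}$.

Call a group *bad* if $Pe^1$ has at least $M/2$ ones in it. By Hoeffding's inequality, each group is bad with probability at most $\exp(-M\rho^2/2)\le\exp(-K/2)$. The groups are independent, so

$$\mathbb P[\text{at least }\gamma L/2\text{ groups are bad}]\le2^L\exp(-K\gamma L/4)\le2^{-2L}.$$

By (B.1), there are at most $2^{h_2(\beta)n}\le2^L$ choices of $e^1$. So, except with probability $2^{-L}\le2^{-d}$ over $P$, every such $e^1$ has fewer than $\gamma L/2$ bad groups.

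Fix such a $P$, any $a$, and any $e$ with $|e|\le\beta n$. By (B.1), the support of $e^2$ meets at most $\gamma L/3$ groups. If group $j$ is neither bad nor met by $e^2$, then by (5.1) its majority equals $(Ca)_j$. At most $\gamma L$ majorities are wrong, so the decoder of Fact 5.1 returns $a$. □

*Proof of Lemma 5.3.* For $0\le i\le N$, let $X^{(i)}$ be the trapdoor matrix with its last $N-i$ rows replaced by independent uniform rows. Then $X^{(0)}$ is uniform and $X^{(N)}$ is the trapdoor matrix.

On input $(G,z)$, choose $i\in[N]$ uniformly and build a matrix whose upper half is $G$. In the lower half, row $j$ is $P_jG+B_j$ for $j<i$, where each $P_j$ is a fresh uniform vector of weight $t$. Row $i$ is $z+B_i$, and later rows are uniform. Run the test on this matrix.

The matrix is distributed as $X^{(i)}$ if $z=vG$, and as $X^{(i-1)}$ if $z$ is uniform. Averaging over $i$, the differences telescope to give advantage $\delta/N$. □

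## C PROOFS FROM SECTION 6 – FROM DETECTION TO WORST-CASE DECODING

This appendix proves Theorem 6.1. We use the fact that a uniform $r\times r'$ matrix has rank less than $r'$ with probability at most $2^{r'-r}$. This follows from a union bound over nonzero kernel vectors.

### C.1 Preprocessing

If $X$ has rank less than $d$, we declare failure. This has probability at most $2^{-3d}$.

Otherwise the space $\{h\in\mathbb F_2^{4d}:X^\top h=0\}$ has dimension $3d$. Let the columns of $H_0\in\mathbb F_2^{4d\times3d}$ be a uniformly random ordered basis of it. Append $N-4d$ independent uniform rows to $H_0$ to obtain $H\in\mathbb F_2^{N\times3d}$.

Given that $X$ has rank $d$, the space above is a uniform subspace of dimension $3d$. Hence $H_0$ is uniform among matrices of rank $3d$. The conditional distribution of $H$ is therefore within total variation distance $2^{-d}$ of uniform.

### C.2 Testing One Position

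For a matrix $H$, a row vector $z\in\mathbb F_2^{3d}$ and an index $i\in[N]$, consider the following experiment.

1. Draw a uniform $A\in\mathbb F_2^{3d\times d}$ and set $G=HA$.
2. Obtain $G'$ from $G$ by replacing row $i$ with a fresh uniform row.
3. Draw a uniform $N\times N$ permutation matrix $\Pi$ and output $D(\Pi G',zA)$.

Let $q(H,z,i)$ be the probability that the output is 1. Recall $p_0$ and $p_1$ from Definition 3.4. Call $H$ *good* if, for every row vector $v$ of weight $t$ and every $i\in[N]$,

$$|q(H,vH,i)-p_{1-v_i}|\le\delta/8. \tag{C.1}$$

**Lemma C.1.** *A uniform $H\in\mathbb F_2^{N\times3d}$ is good except with probability $64N^{t+1}2^{-d}/\delta^2$.*

*Proof.* Fix $v$ and $i$, and write $p=p_{1-v_i}$. For $G\in\mathbb F_2^{N\times d}$, define

$$\varphi(G)=\mathbb P[D(\Pi G',vG)=1],$$

where the probability is over the fresh row, $\Pi$ and the coins of $D$. Since $(vH)A=v(HA)$, we have $q(H,vH,i)=\mathbb E_A[\varphi(HA)]$.

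**The mean.** We claim that $\mathbb E[\varphi(G)]=p$ for uniform $G$. Note that $G'$ is uniform, and that $\Pi G'$ is uniform and independent of $\Pi$.

If $v_i=0$, then $vG=vG'=(v\Pi^{-1})(\Pi G')$. The vector $v\Pi^{-1}$ is uniform of weight $t$ and independent of $\Pi G'$. So the mean is $p_1$.

If $v_i=1$, then $vG$ is the sum of the discarded row $G_i$ and a function of $G'$. That row is uniform and independent of $(G',\Pi)$, and hence so is $vG$. So the mean is $p_0$.

**The second moment.** Let $A'$ be an independent copy of $A$. Then

$$\mathbb E_H\big[(q(H,vH,i)-p)^2\big]=\mathbb E_{A,A'}\,\mathbb E_H\big[(\varphi(HA)-p)(\varphi(HA')-p)\big].$$

If the $3d\times2d$ matrix $(A\mid A')$ has rank $2d$, then $HA$ and $HA'$ are independent and uniform, and the inner expectation is zero. The rank is smaller with probability at most $2^{-d}$, and in that case the inner expectation is at most 1. The second moment is thus at most $2^{-d}$.

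By Markov's inequality, (C.1) fails for this pair $(v,i)$ with probability at most $64\cdot2^{-d}/\delta^2$. There are at most $N^{t+1}$ pairs. □

It follows that $X$ has rank $d$ and the preprocessed $H$ is good, except with probability at most

$$2^{-3d}+2^{-d}+64N^{t+1}2^{-d}/\delta^2\le66N^{t+1}2^{-d}/\delta^2.$$

### C.3 Exact Recovery

On input $(X,H,y)$, the algorithm $\mathrm{List}$ first computes estimates $\hat p_0,\hat p_1$ of $p_0,p_1$ by sampling. Then, for each $w\in\{0,\dots,t\}$, it does the following.

1. Extend $y^\top$ to length $N$ by appending $t-w$ ones and then zeros. This is possible because $N\ge4d+t$. Multiply the result by $H$ to get $z_w$.
2. For each $i\in[4d]$, estimate $q(H,z_w,i)$ by sampling. Set $\hat e_i=1$ if the estimate is closer to $\hat p_0$ than to $\hat p_1$, and $\hat e_i=0$ otherwise.
3. If $X\hat a=y+\hat e$ has a solution $\hat a$, add it to the list.

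Each estimate uses $O((d+\log N)/\delta^2)$ samples. By Hoeffding's inequality and a union bound, all estimates have error at most $\delta/8$, except with probability $2^{-d}$. The running time is $\mathrm{poly}(N,1/\delta)$.

Suppose that $X$ has rank $d$, $H$ is good and all estimates are this accurate. Let $y=Xa+e$ with $|e|\le t$, and consider the iteration $w=|e|$. Since $X^\top H_0=0$, we have $y^\top H_0=e^\top H_0$. Hence $z_w=vH$ for the vector

$$v=(e^\top,\underbrace{1,\dots,1}_{t-w},0,\dots,0),$$

which has weight exactly $t$.

By (C.1), the estimate for position $i$ is within $3\delta/8$ of $\hat p_{1-e_i}$. Since $|p_1-p_0|\ge\delta$, it is at distance at least $5\delta/8$ from $\hat p_{e_i}$. Thus $\hat e=e$. The system in step 3 then has the unique solution $a$. This proves Theorem 6.1. □

## D PROOFS FROM SECTIONS 3 AND 4 – THE UNCONDITIONAL ATTACK

*Proof of Lemma 3.3.* By accuracy and Markov's inequality, $\mathbb P[\mathcal T_{\mathcal S,\mu}(U)=1]\le\alpha/\beta$. So on the scheme's queries, the server makes more than $\beta n$ errors with probability at most $\alpha/\beta+\delta$. By Definition 3.2, the probability that it makes at most $\beta n$ errors and decoding fails is at most $\eta$. □

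### D.1 Parameters

Given $\beta\le\frac1{32}\sqrt{\log d/d}$, set

$$t=\lceil4\beta d\rceil,\qquad M=K2^{\lceil32\beta t\rceil},\qquad N=4\kappa Md,\qquad n=2N.$$

We have $32\beta t\le128\beta^2d+1$, and therefore

$$M\le4K\cdot2^{128\beta^2d}\le4Kd^{1/8}.$$

This gives the claimed bound on $n$. For large $d$, the following also hold:

- $Mh_2(\beta)\le d^{-3/8+o(1)}\le1/K$;
- $t\le N/8$, $N\ge4d+t$ and $n\ge16d$;
- $N^{t+3}=2^{O(\sqrt d\log^{3/2}d)}=2^{o(d)}$.

By Lemma 5.2, the trapdoor scheme with these parameters is $(\beta,2^{-d})$-robust.

### D.2 The Honest Scheme

**Lemma D.1.** *Suppose a test $\mathcal T$ has advantage at least $\delta\ge2^{-d/4}$ on the trapdoor queries. Then there is a $(\beta,2^{-d/3})$-robust scheme whose $n$ queries are exactly uniform. It runs in time $\mathrm{poly}(d,1/\delta)$ given oracle access to $\mathcal T$.*

*Proof.* Lemma 5.3 gives an $(N,t)$-distinguisher with advantage at least $\delta/N$. Draw a uniform $X$ and divide it into $n/(4d)$ blocks of $4d$ rows. Preprocess each block as in Theorem 6.1, and keep the results as the key. To decode $y$, run $\mathrm{List}$ on every block and output any listed $\hat a$ with $|y+X\hat a|\le\beta n$.

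The guarantee of Theorem 6.1 holds for all blocks, except with probability at most

$$n\cdot66N^{t+3}2^{-d}/\delta^2\le2^{-d/2+o(d)}.$$

For each nonzero $b$, the vector $Xb$ is uniform, so $\mathbb P[|Xb|\le n/4]\le\exp(-n/8)\le\exp(-2d)$. Thus, except with probability $2^{-d}$, we have $|Xb|>n/4\ge2\beta n$ for all $b\ne0$.

Assume both events, and let $y=Xa+e$ with $|e|\le\beta n$. Some block contains at most $4\beta d\le t$ errors. Its list contains $a$ with probability at least $1-2^{-d}$. The vector $a$ passes the final check, and by the distance bound no other vector does. The three failure probabilities sum to at most $2^{-d/3}$. □

### D.3 Choosing Between the Schemes

*Proof of Theorem 4.1.* For a server $\mathcal S$ of size $s$ and a point mass $\mu$, the test $\mathcal T_{\mathcal S,\mu}$ has size at most $s'=s+O(nd)=s^{O(1)}$. There are two cases, and which one holds depends only on $d$, $\beta$ and $s$.

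*Case 1: every test of size $s'$ has advantage at most $1/s$ on the trapdoor queries.* Let $\mathcal A$ use the trapdoor scheme. Undetectability is immediate. For every server of size $s$ and every $a$, Lemma 3.3 bounds the failure probability by $\alpha/\beta+1/s+2^{-d}$.

*Case 2: some test of size $s'$ has advantage greater than $1/s$.* Build this test into $\mathcal A$, and use the scheme of Lemma D.1 with $\delta=1/s$. The queries are uniform, so every test has advantage zero. Lemma 3.3 bounds the failure probability by $\alpha/\beta+2^{-d/3}$.

In both cases $\mathcal A$ has size $s^{O(1)}$. Since $s\le2^{d/5}$, it fails with probability at most $\alpha/\beta+2/s$. □

*Proof of Corollary 4.2.* Let $\beta_0=\sqrt{\log d/d}$. If $\alpha=o(d^{-1/2})$, take $\beta=d^{-1/2}/16$, which gives $n=O(d)$. Otherwise take $\beta=\max\{d^{-1/2}/16,\sqrt{\alpha\beta_0}\}$. Then $\beta=o(\beta_0)$, which gives $n=d^{1+o(1)}$. In both cases $\alpha/\beta\to0$.

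For part 1, apply Theorem 4.1 with a polynomial $s\ge d$ that bounds the server's size. For part 2, take $s=d^{g'(d)}$, where $g'\to\infty$ sufficiently slowly.

For part 3, suppose first that the trapdoor queries are pseudorandom. Then the trapdoor scheme works for all large $d$, by Lemma 3.3. Otherwise there are a polynomial-size test and a constant $c'$ such that the test has advantage at least $d^{-c'}$ on an infinite set $I$ of dimensions. For $d\in I$, apply Lemmas D.1 and 3.3. □

*Proof of Theorem 4.3.* Fix a constant $c'\ge1$ such that $\mathcal T_{\mathcal S,\mu}$ runs in time $s^{c'}$, for large $d$, whenever $\mathcal S$ and the sampler for $\mu$ run in time $s$. The adversary treats the first $d$ probabilistic Turing machines as tests, stopping each after $s^{c'}$ steps. Every fixed machine is on this list once $d$ is large.

The adversary estimates each listed test's advantage on the trapdoor queries to within $1/(4s)$. With $s^{O(1)}$ samples, all estimates are this accurate except with probability $2^{-d}$. If some estimate exceeds $3/(4s)$, it uses Lemma D.1 with that test and $\delta=1/(2s)$. Otherwise it uses the trapdoor scheme with fresh randomness.

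Suppose the estimates are accurate. In the first branch, the chosen test has advantage at least $1/(2s)\ge2^{-d/4}$, as Lemma D.1 requires. In the second branch, every listed test, including $\mathcal T_{\mathcal S,\mu}$, has advantage at most $1/s$. By Lemma 3.3, the total failure probability is at most

$$\alpha/\beta+1/s+2^{-d/3}+2^{-d}\le\alpha/\beta+2/s.$$

For undetectability, note that the queries are a mixture of uniform and trapdoor queries. If a listed test has advantage at most $1/s$ on trapdoor queries, the same bound holds for the mixture. If its advantage is larger, the trapdoor branch is taken with probability at most $2^{-d}\le1/s$. □

## E PROOFS FROM SECTION 7 – HIGHER NOISE RATES

*Proof of Theorem 7.1.* Fix a constant $c_0\in(0,1/32]$ with $h_2(c_0)\le1/(2K^2)$. Given $N\ge2K\kappa d$ and $1\le t\le N/8$, use the trapdoor scheme with $M=2K$, and put $\beta=c_0/t$. Lemma 5.2 shows that the scheme is $(\beta,2^{-d})$-robust.

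Suppose every polynomial-size $(N,t)$-distinguisher has negligible advantage. Then the queries are pseudorandom by Lemma 5.3. By Lemma 3.3, the attack fails with probability at most $\alpha t/c_0+\mathrm{negl}(d)$. It remains to verify this supposition in each case.

**Part 1: Planted XOR.** Set $c=2K\kappa+1$, $N=\nu-1$ and $t=\tau-1$. Let $D$ be a polynomial-size $(N,t)$-distinguisher. Given a $\nu\times m$ challenge, keep its first $d$ columns. Call the first $N$ rows $G$ and the last row $z$. Draw a uniform bit $b$. Run $D(G,z)$ if $b=1$, and run $D(G,u)$ with a fresh uniform $u$ if $b=0$. Accept if the output equals $b$.

Suppose the challenge is uniform, or is planted with its last row outside the planted set. Then $z$ is uniform and independent of $G$, and we accept with probability $1/2$.

In the planted distribution, the last row belongs to the planted set with probability $\tau/\nu$. Given this event, $(G,z)$ is distributed as $(G,vG)$, and we accept with probability $1/2+(p_1-p_0)/2$.

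Our advantage is thus $\tau|p_1-p_0|/(2\nu)$. By the assumption, $|p_1-p_0|$ is negligible.

**Part 2: LPN.** Set $N=2K\kappa d$ and $t=\lceil16pd\rceil$. Then $t=O(pd)$ and $t=o(d/\log d)$. In particular $t\le N/8$, $N\ge4d+t$ and $N^{t+1}=2^{o(d)}$.

Suppose a polynomial-size $(N,t)$-distinguisher has inverse-polynomial advantage for infinitely many $d$. Given a challenge $(X,y)$ with $4d$ rows, run the algorithm of Theorem 6.1. Accept if some listed $\hat a$ satisfies $|y+X\hat a|\le t$.

An LPN challenge has at most $t$ errors with probability at least $3/4$, by Markov's inequality. For these $d$, we therefore accept it with probability at least $3/4-o(1)$. We accept a uniform challenge with probability at most $2^d(4d+1)^t2^{-4d}=o(1)$. This contradicts $\mathrm{LPN}_{d,p}$. □

*Proof of Proposition 7.2.* The public key is the adversary's query matrix $X$, and the secret key is its private state. To encrypt a bit $b$, draw uniform $a,r\in\mathbb F_2^d$ and independent $\mathrm{Bernoulli}(\alpha)$ noise $e\in\mathbb F_2^n$ and $e'\in\mathbb F_2$. Send

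$$\big(Xa+e,\ r,\ \langle r,a\rangle+e'+b\big).$$

The first component is the answer of a polynomial-size $\alpha$-accurate server. So for $d\in I$, the receiver recovers $a$ with probability $1-o(1)$. It then obtains $b+e'$, which equals $b$ with probability $1-\alpha$.

For security, pseudorandomness lets us replace $X$ by a uniform matrix. The key and ciphertext then consist of $n+1$ LPN samples with $b$ added to the last label. Under $\mathrm{LPN}_{d,\alpha}$, they are indistinguishable from uniform for either value of $b$. □
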